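# A short proof of convergent over-approximation for reachable tubes of linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Serry and Reissig that their method over-approximates reachable tubes of linear time-varying systems and converges of first order. The hypotheses, the method and its constants are unchanged. The inclusion rests on one observation: a moving ball whose radius accelerates at least as fast as its center stays in the convex hull of its first and last positions. The error bound follows by comparing the computed set with the reachable set at a single instant. The same comparison covers the zonotopic variant of the method. An example shows that the order is exact.

**Index Terms.** Reachability, linear time-varying systems, convexity, zonotopes.

## I. Introduction

Enclosures of reachable tubes are a basic tool of safety verification, since a system cannot enter a region that such an enclosure avoids. This note concerns the system

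$$\dot x(t)=A(t)x(t)+B(t)u(t) \tag{1}$$

on a compact interval $[t_0,t_f]$, with initial states and input values ranging over compact convex sets. Building on work of Girard [2] and of Le Guernic and Girard [3] for constant coefficients, Serry and Reissig [1] devised a method that encloses the reachable tube of (1) in $N$ convex sets. Their main result [1, Th. IV.4] states that the enclosure is valid for every $N$ and has error $O(1/N)$. They also proved a version for zonotopes [1, Th. IV.7].

The established way to control solutions between two grid points is to interpolate the transition matrix linearly and to estimate the remainder; see [1], [3] and, recently, [4, Lemma 3]. In [1], this estimate is combined with one for set-valued integrals, obtained from Filippov's lemma. The reachable set at each intermediate time is then enclosed in two successive auxiliary sets, and the Hausdorff distance is tracked through both, using the convexity of reachable sets. The zonotopic version requires two more enclosure lemmas, each with its own error bound.

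A different tool comes from global optimization, where a function is made convex by adding a term with a sufficiently large second derivative [5]. Schulze Darup [6] used bounds of this kind, and the fact that convex functions are maximal at end points, to check constraints along a solution of a time-invariant system with constant input. Bounds on support functions of reachable sets, regarded as functions of time, appear in [7].

We show that the error terms of [1] are already such a convexifying term. This removes the interpolation estimate and both families of auxiliary sets. For convergence, it suffices to compare the computed set with the reachable set at the beginning of the time step, as is done for under-approximations in [8]. This removes the error analysis at intermediate times and both zonotopic enclosure lemmas. Working with individual solutions, we also need neither set-valued integrals nor the convexity or closedness of reachable sets. No result of [1] is used.

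Section III recalls the method. The main theorem is proved in Section IV-A and its zonotopic version in Section IV-B. Section V contains an example.

## II. Preliminaries

### A. Notation

We write $[a;b]=[a,b]\cap\mathbb Z$. Sums and linear images of sets are taken pointwise, and $\operatorname{conv}$ denotes the convex hull. The spaces $\mathbb R^n$ and $\mathbb R^m$ carry arbitrary norms, and matrices and linear functionals carry the induced norms. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $\|S\|=\sup_{z\in S}\|z\|$ for a non-empty set $S$. About the Hausdorff distance $d_H$ we need only that $S\subseteq S'\subseteq S+\varepsilon\mathbb B$ implies $d_H(S,S')\le\varepsilon$.

We use two standard facts in finite dimension [9, Ths. 13.1, 17.2]. First, a point $z$ belongs to a non-empty compact convex set $S$ if and only if $\ell(z)\le\max\ell(S)$ for every linear functional $\ell$ of norm $1$. In particular, the mean of a measurable $S$-valued map belongs to $S$. Second, convex hulls of compact sets are compact.

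### B. Linear Time-Varying Control Systems

Let $A$ and $B$ be continuous, with $\|A(t)\|\le M_A$ and $\|B(t)\|\le M_B$ on $[t_0,t_f]$. The transition matrix $\phi$ is determined by $\partial_t\phi(t,s)=A(t)\phi(t,s)$ and $\phi(s,s)=\mathrm{id}$. For $t\ge s$, Gronwall's lemma gives

$$\|\phi(t,s)\|\le e^{(t-s)M_A},\qquad \|\phi(t,s)-\mathrm{id}\|\le e^{(t-s)M_A}-1. \tag{2}$$

If $w$ is integrable, the absolutely continuous solutions of $\dot z=Az+w$ are given by

$$z(t)=\phi(t,a)z(a)+\int_a^t\phi(t,s)w(s)\,ds. \tag{3}$$

### C. Reachable Sets and Tubes

Let $X_0\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be non-empty and compact. A solution $x$ of (1) is *admissible* if $x(t_0)\in X_0$ and its input $u$ is measurable with values in $U$. The *reachable set* $\mathcal R(t)$ consists of the values $x(t)$ of all admissible solutions, and the *reachable tube* over $[a,b]$ is $\mathcal R([a,b])=\bigcup_{t\in[a,b]}\mathcal R(t)$. With $T=t_f-t_0$, formulas (2) and (3) give

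$$\|\mathcal R(t)\|\le M_{\mathcal R}:=e^{TM_A}\bigl(\|X_0\|+TM_B\|U\|\bigr). \tag{4}$$

## III. Problem Statement

The hypotheses of [1], which are in force throughout, are as follows.

- **(H1)** $n\ge1$ and $t_0<t_f$.
- **(H2)** The sets $X_0$ and $U$ are non-empty, compact and convex.
- **(H3)** The maps $A$ and $B$ are continuously differentiable. The norms of $A,\dot A,B,\dot B$ are bounded on $[t_0,t_f]$ by $M_A,M_{\dot A},M_B,M_{\dot B}$, respectively, with $M_A>0$.
- **(H4)** An approximation $\widetilde\phi$ satisfies $\|\phi(t,s)-\widetilde\phi(t,s)\|\le\theta(t-s)$ for $t_0\le s\le t\le t_f$, where $\theta\colon\mathbb R_+\to\mathbb R_+$ is non-decreasing and $\theta(h)=O(h^2)$ as $h\to0$.

Put $r(s)=e^{sM_A}-1-sM_A$ and

$$\alpha(s)=r(s)\|U\|\frac{M_{\dot B}+M_AM_B}{M_A^2},\qquad \beta(s)=s^2M_{\dot B}\|U\|,\qquad \gamma(s)=r(s)\Bigl(1+\frac{M_{\dot A}}{M_A^2}\Bigr).$$

Given an integer $N\ge1$, let $h=T/N$, $t_i=t_0+ih$ and $L_i=\widetilde\phi(t_i,t_{i-1})$. The method of [1] starts from $\Omega_0=X_0$ and computes, for $i\in[1;N]$,

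$$m_{i-1}=\|\Omega_{i-1}\|,\qquad \rho_i=\alpha(h)+\theta(h)m_{i-1},\qquad \sigma_i=\beta(h)+\gamma(h)m_{i-1}, \tag{5a}$$

$$\Omega_i=L_i\Omega_{i-1}+hB(t_i)U+\rho_i\mathbb B, \tag{5b}$$

$$\Gamma_i=\operatorname{conv}\bigl(\Omega_{i-1}\cup(\Omega_i+\sigma_i\mathbb B)\bigr). \tag{5c}$$

These sets are compact and convex. We suppress their dependence on $N$.

**III.1 Problem.** Show that $\Gamma_i$ contains $\mathcal R([t_{i-1},t_i])$ and that the two sets have Hausdorff distance $O(1/N)$, uniformly in $i$.

From now on, all constants, including those implicit in $O(\cdot)$, are independent of $N$ and $i$. The quotients of $\alpha(h)$, $\beta(h)$, $\gamma(h)$ and $\theta(h)$ by $h^2$ are bounded for $0<h\le T$, so our estimates hold for every $N$.

## IV. Proposed Proof

### A. Reachable Sets and Reachable Tubes

We begin at the grid points, where the usual argument from consistency and stability applies; compare [1, Prop. IV.1].

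**IV.1 Proposition (Reachable Sets).** *There is a constant $C_1$ such that, for all $N$ and all $i\in[0;N]$,*

$$\mathcal R(t_i)\subseteq\Omega_i\subseteq\mathcal R(t_i)+C_1h\,\mathbb B.$$

The proof relies on a pointwise counterpart of [1, Lemma IV.2]. We obtain it from a substitution known in optimal control as Goh's transformation [10].

**IV.2 Lemma.** *Let $x$ be an admissible solution, let $t_0\le a<t\le t_f$, and let $\bar u\in U$ be the mean of its input over $[a,t]$. Then*

$$\|x(t)-\phi(t,a)x(a)-(t-a)B(t)\bar u\|\le\alpha(t-a).$$

*Proof.* Put $v(s)=\int_a^su$ and $z=x-Bv$. Then $z(a)=x(a)$ and $\dot z=Az+(AB-\dot B)v$ almost everywhere. The norm in question is $\|z(t)-\phi(t,a)z(a)\|$, which by (2) and (3) is at most

$$(M_AM_B+M_{\dot B})\|U\|\int_a^te^{(t-s)M_A}(s-a)\,ds=\alpha(t-a).\qquad\blacksquare$$

*Proof of Proposition IV.1.* By Lemma IV.2 and (H4), an admissible solution with $x(t_{i-1})\in\Omega_{i-1}$ and mean input $\bar u$ over $[t_{i-1},t_i]$ satisfies

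$$\|x(t_i)-L_ix(t_{i-1})-hB(t_i)\bar u\|\le\rho_i. \tag{6}$$

Hence $x(t_i)\in\Omega_i$, and the first inclusion follows by induction.

Define $e_0=0$ and $e_i=\|L_i\|e_{i-1}+2\rho_i$. We show by induction that $\Omega_i\subseteq\mathcal R(t_i)+e_i\mathbb B$, the case $i=0$ being clear. Any $z\in\Omega_i$ is within $\rho_i$ of $L_ip+hB(t_i)\bar u$ for some $p\in\Omega_{i-1}$ and $\bar u\in U$. Choose an admissible solution with $\|x(t_{i-1})-p\|\le e_{i-1}$ whose input equals $\bar u$ after time $t_{i-1}$. Then (6) gives $\|z-x(t_i)\|\le e_i$, as required.

By (4), it follows that $m_{i-1}\le M_{\mathcal R}+e_{i-1}$. Since $\|L_i\|\le e^{hM_A}+\theta(h)$, there is a constant $C\ge0$ with

$$e_i\le\bigl(e^{hM_A}+3\theta(h)\bigr)e_{i-1}+2\alpha(h)+2\theta(h)M_{\mathcal R}\le(1+Ch)e_{i-1}+Ch^2.$$

Thus $e_i+h\le(1+Ch)(e_{i-1}+h)$, and so $e_i\le h(1+Ch)^N\le h\exp(CT)$. $\blacksquare$

We come to the main theorem [1, Th. IV.4]. Its corollary follows by taking unions in (7).

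**IV.3 Theorem (Reachable Tubes).** *There is a constant $C_2$ such that, for all $N$ and all $i\in[1;N]$,*

$$\mathcal R([t_{i-1},t_i])\subseteq\Gamma_i\subseteq\mathcal R(t_{i-1})+C_2h\,\mathbb B. \tag{7}$$

*In particular, $d_H(\mathcal R([t_{i-1},t_i]),\Gamma_i)\le C_2T/N$.*

**IV.4 Corollary.** *The set $\bigcup_{i=1}^N\Gamma_i$ contains $\mathcal R([t_0,t_f])$ and is within Hausdorff distance $C_2T/N$ of it.*

The following elementary lemma takes the place of interpolation. It applies the convexification idea of [5] in every direction.

**IV.5 Lemma (Moving Balls).** *Let $y\colon[0,h]\to\mathbb R^n$ and $g\colon[0,h]\to\mathbb R_+$ be of class $C^2$, with $\|\ddot y\|\le\ddot g$. Then each ball $S(s)=y(s)+g(s)\mathbb B$, $s\in[0,h]$, lies in $\operatorname{conv}(S(0)\cup S(h))$.*

*Proof.* Let $\ell$ be a linear functional of norm $1$. The function $s\mapsto\max\ell(S(s))=\ell(y(s))+g(s)$ has a non-negative second derivative, so it attains its maximum at $0$ or at $h$. The claim follows from the two facts in Section II-A. $\blacksquare$

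*Proof of Theorem IV.3.* Let $x$ be an admissible solution, and put $a=t_{i-1}$ and $p=x(a)$. By Proposition IV.1, $p\in\Omega_{i-1}\subseteq\Gamma_i$. Fix $t$ with $a<t\le t_i$, and let $\bar u\in U$ be the mean input over $[a,t]$. For $s\in[0,h]$, define

$$y(s)=\phi(a+s,a)p+sB(t)\bar u,\qquad g(s)=\alpha(s)+\gamma(s)m_{i-1}.$$

The second term of $y$ is linear in $s$, and $\ddot\alpha\ge0$. Hence, by (2),

$$\|\ddot y(s)\|=\bigl\|(\dot A+A^2)(a+s)\,\phi(a+s,a)p\bigr\|\le(M_{\dot A}+M_A^2)e^{sM_A}m_{i-1}=\ddot\gamma(s)m_{i-1}\le\ddot g(s).$$

So Lemma IV.5 applies to the balls $S(s)=y(s)+g(s)\mathbb B$. By Lemma IV.2, $x(t)\in S(t-a)$. The first ball is $S(0)=\{p\}\subseteq\Omega_{i-1}$. For the last one, (H4) and $\|B(t)-B(t_i)\|\le hM_{\dot B}$ give

$$\|y(h)-L_ip-hB(t_i)\bar u\|+g(h)\le\theta(h)m_{i-1}+\beta(h)+g(h)=\rho_i+\sigma_i,$$

so $S(h)\subseteq\Omega_i+\sigma_i\mathbb B$. Therefore $x(t)\in\Gamma_i$, which is the first inclusion in (7).

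For the second, put

$$\delta_i=\|L_i-\mathrm{id}\|\,m_{i-1}+hM_B\|U\|+\rho_i+\sigma_i.$$

The convex set $\Omega_{i-1}+\delta_i\mathbb B$ contains $\Omega_{i-1}$ and, by (5b), also $\Omega_i+\sigma_i\mathbb B$. Hence it contains $\Gamma_i$. Now $m_{i-1}=O(1)$ by Proposition IV.1 and (4), and $\|L_i-\mathrm{id}\|=O(h)$ by (2) and (H4). Thus $\delta_i=O(h)$, and Proposition IV.1 yields a constant $C_2$ with

$$\Omega_{i-1}+\delta_i\mathbb B\subseteq\mathcal R(t_{i-1})+C_2h\,\mathbb B. \tag{8}$$

This proves (7). The bound on $d_H$ follows because $\mathcal R(t_{i-1})\subseteq\mathcal R([t_{i-1},t_i])$. $\blacksquare$

### B. Zonotopic Over-approximation

In this subsection all vector norms, including those underlying (H3) and (H4), are maximum norms. For a vector $c$ and a matrix $G$ with $q$ columns, let $Z(c,G)=c+G[-1,1]^q$. The largest modulus of the $j$th coordinate on this zonotope is $|c_j|+\sum_k|G_{jk}|$. Hence its norm is that of the block matrix $(c,G)$:

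$$\|Z(c,G)\|=\|(c,G)\|. \tag{9}$$

Suppose that $X_0=Z(b_0,F_0)$ and $U=Z(c,G)$. The zonotopic method of [1], which uses an enclosure due to Girard [2], computes

$$
\begin{aligned}
b_i&=L_ib_{i-1}+hB(t_i)c,\\
F_i&=\bigl(L_iF_{i-1},\ hB(t_i)G,\ \rho_i\,\mathrm{id}\bigr),\\
H_i&=\Bigl(\tfrac12(\mathrm{id}+L_i)F_{i-1},\ \tfrac12(b_{i-1}-b_i),\ \tfrac12(\mathrm{id}-L_i)F_{i-1},\ hB(t_i)G,\ (\rho_i+\sigma_i)\,\mathrm{id}\Bigr),\\
\Lambda_i&=Z\bigl(\tfrac12(b_{i-1}+b_i),\,H_i\bigr).
\end{aligned}
$$

Here $\rho_i$ and $\sigma_i$ are formed as in (5a) from $m_{i-1}=\|(b_{i-1},F_{i-1})\|$. Since $\mathbb B=[-1,1]^n$, induction and (9) show that these numbers agree with those in (5a) and that $\Omega_i=Z(b_i,F_i)$.

The next result contains [1, Th. IV.7, Cor. IV.8].

**IV.6 Theorem (Zonotopic Over-approximation).** *With $C_2$ as in (8), Theorem IV.3 and Corollary IV.4 remain valid with $\Lambda_i$ in place of $\Gamma_i$.*

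*Proof.* By (7) and (8), it suffices to show that $\Gamma_i\subseteq\Lambda_i\subseteq\Omega_{i-1}+\delta_i\mathbb B$. Abbreviate $b=b_{i-1}$ and $F=F_{i-1}$. Write the coefficients of the five blocks of $H_i$ as $\mu$, $1-2\tau$, $\nu$, $\eta$, $\zeta$, where $\tau\in[0,1]$ and the four vectors have norm at most $1$. Collecting terms shows that $\Lambda_i$ consists of the points

$$(b+F\mu)+(L_i-\mathrm{id})\Bigl(\tau b+F\,\frac{\mu-\nu}{2}\Bigr)+hB(t_i)(\tau c+G\eta)+(\rho_i+\sigma_i)\zeta. \tag{10}$$

The choice $\tau=0$, $\nu=\mu$, $\eta=0$, $\zeta=0$ gives every point of $\Omega_{i-1}$. The choice $\tau=1$, $\nu=-\mu$ gives every point of $\Omega_i+\sigma_i\mathbb B$. As $\Lambda_i$ is convex, it contains $\Gamma_i$.

The first summand of (10) lies in $\Omega_{i-1}$. By (9), the other three have norms at most $\|L_i-\mathrm{id}\|m_{i-1}$, $hM_B\|U\|$ and $\rho_i+\sigma_i$. These bounds add up to $\delta_i$. $\blacksquare$

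## V. Example

Consider the scalar system $\dot x=-x+u$ on $[0,1]$, with $X_0=\{0\}$ and $U=[-1,1]$. Take $M_A=M_B=1$, $M_{\dot A}=M_{\dot B}=0$, $\widetilde\phi=\phi$ and $\theta=0$. Then $\mathcal R(t)=(1-e^{-t})[-1,1]$.

The method gives $\Omega_i=[-\omega_i,\omega_i]$, where $\omega_0=0$ and $\omega_i=e^{-h}\omega_{i-1}+e^h-1$. Hence $\omega_i=e^h(1-e^{-t_i})$. Since $\Omega_N\subseteq\Gamma_N\subseteq\Lambda_N$, the Hausdorff distance of both $\Gamma_N$ and $\Lambda_N$ from $\mathcal R([t_{N-1},t_N])=\mathcal R(1)$ is at least

$$(e^h-1)(1-e^{-1})\ge(1-e^{-1})/N.$$

So the order in Theorems IV.3 and IV.6 cannot be improved, even with exact transition matrices.

## VI. Conclusion

We have proved both theorems of Serry and Reissig on reachable tubes under their original hypotheses and with their original error terms. Once the grid points are settled, the inclusion reduces to the inequality $\|\ddot y\|\le\ddot g$. Convergence reduces to the fact that the computed set, whether a convex hull or a zonotope, lies within $O(h)$ of $\Omega_{i-1}$. Any other enclosure of $\Gamma_i$ with this property, uniformly in $i$, is therefore convergent of first order as well.
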